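# Smaller and more general compact LP formulations for minimizing convex Choquet integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact linear programming (LP) models for the Choquet integral of a submodular set function on $n$ elements, the degree being fixed. Lesca, Minoux and Perny gave a model with $O(n^K)$ inequalities for a class $\mathcal C_K$ of functions of degree at most $K$. Up to a sign, this class contains the $k$-additive $l$-monotone capacities with $k\le l+1$ and $k\le K$. We improve their result in three ways. First, $O(n^{\lfloor K/2\rfloor+1})$ inequalities suffice on a polynomially recognizable class containing $\mathcal C_K$, while $\Omega(n^{K/2})$ can be necessary for $K\ge3$. Second, for $l\ge3$, a model with $O(n^l)$ inequalities exists whenever $k\le\max\{l+2,\,6l/5\}$. In this range, this answers a question of Grabisch and Tiwary on cores of cooperative games. Third, an exact compact LP model exists when the negated second derivatives are sums of squares of affine functions on the Boolean cube. General submodular functions of degree four or more are not covered.

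*Keywords:* Choquet integral; submodular capacity; $k$-additivity; linear programming; extended formulation

## 1. Introduction

This paper is concerned with LP models of polynomial size for minimizing a convex Choquet integral $C_v(x)$ over a polyhedron or a mixed integer set. The set function $v$ is submodular and is given by its Möbius masses. Its degree is regarded as a constant, on which the $O(\cdot)$ and $\Omega(\cdot)$ terms may depend.

Lesca, Minoux and Perny [7] obtained such models for all cubic submodular functions and, more generally, for a class $\mathcal C_K$ recalled in Section 2. Their most general model, (CF3), has of the order of $n^K$ inequalities in the worst case. It applies in particular when $-v$ is $k$-additive and $l$-monotone with $k\le l+1$. Grabisch and Tiwary [6] recently gave extended formulations of size $O(n^k)$ for the cores of games in the same range. For $2\le l\le k-2$, they proved that the cone of all such games has exponential extension complexity. They asked whether the core of each individual game still has a formulation of polynomial size [6, Section 5, Question 1].

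Our contribution consists of three formulations, each of which also describes the base polyhedron of $v$.

1. For a class $\mathcal H_K\supseteq\mathcal C_K$ which can be recognized in polynomial time, $O(n^{\lfloor K/2\rfloor+1})$ inequalities suffice (Proposition 3). For $K\ge3$, this is optimal up to a factor $O(n)$, and up to a factor $O(\sqrt n)$ when $K$ is odd (Proposition 4).
2. If $-v$ is $k$-additive and $l$-monotone, with $l\ge3$ and $k\le\max\{l+2,6l/5\}$, then $O(n^l)$ inequalities suffice (Corollary 1). The model is computed from the Möbius masses alone. This settles the question of [6] for $l=k-2$ whenever $k\ge5$, and for gaps $k-l$ growing linearly with $k$.
3. For a class $\mathcal S_K$ defined by squares of affine functions, $O(n^K\log n)$ inequalities suffice (Proposition 9). The class $\mathcal S_4$ contains the 1-sos-submodular functions of Deza and Hall [3]. A model of polynomial size can be computed from a rational certificate of membership.

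The models of [6,7] add up small models, each involving a bounded number of elements. Items 2 and 3 cover families of functions which admit no decomposition of this kind (Example 2).

Section 2 collects the definitions. Section 3 derives a generic LP model from an integral identity. Section 4 specializes it to the three cases above, and Section 5 lists what remains open.

## 2. Definitions and basic properties

Let $E=\{1,\dots,n\}$ and $u_A=\prod_{i\in A}u_i$. A set function $v$ with $v(\emptyset)=0$ is identified with its multilinear polynomial $v(u)=\sum_A m(A)u_A$. It is *$k$-additive* if this polynomial has degree at most $k$. For $x\in\mathbb R^n_+$, its Choquet integral is

$$C_v(x)=\int_0^\infty v(\{i:x_i>t\})\,dt=\sum_{A\neq\emptyset} m(A)\min_{i\in A}x_i. \tag{1}$$

We write $\partial_I$ for the mixed partial derivative in the variables of $I$. By the characterization of Chateauneuf and Jaffray [1], a function $w$ is *$l$-monotone* if and only if $\partial_Iw\ge0$ on $\{0,1\}^n$ for $2\le|I|\le l$. By multilinearity, these inequalities then hold on $[0,1]^n$. In particular, $v$ is submodular if and only if the polynomials

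$$q_{ij}=-\partial_i\partial_jv\qquad(i\ne j)$$

are nonnegative on the cube. The *base polyhedron* of $v$ is

$$B(v)=\{y:\ y(S)\le v(S)\ \ \forall S\subseteq E,\ \ y(E)=v(E)\}.$$

The core of the game $-v$ is $-B(v)$.

Given an ordering $\prec$ of $E$, let $p^i$ be the characteristic vector of $\{j:j\prec i\}$. The associated *greedy vector* has components $y_i=\partial_iv(p^i)$.

**Property 2.1** (Edmonds [4], Lovász [8]). *If $\prec$ sorts $x\in\mathbb R^n_+$ in nonincreasing order, then $C_v(x)=y^Tx$. If $v$ is submodular, $B(v)$ is the convex hull of the greedy vectors.*

The class $\mathcal C_K$ of [7] consists of the sums of a linear function and a nonnegative combination of functions $S\mapsto-\max\{0,|S\cap C|-t\}$, with $1\le t<|C|\le K$. Each such term is submodular and depends on at most $K$ variables. For any sum of terms with these two properties, a model of size $O(n^K)$ is obtained by treating the terms separately. This is the basic LP relaxation, whose exactness for submodular terms is well known (see [12]).

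A *literal* is a polynomial $u_a$ or $1-u_a$. A *conjunction* is a product of literals in distinct variables, the empty product being 1. We also view a conjunction $\gamma$ as a set of $|\gamma|$ literals.

## 3. From the noncompact description to a generic LP model

For a polynomial $q$ and $u,p\in\{0,1\}^n$, put

$$J_q(u,p)=\int_0^1(1-\alpha)\,q\big(\alpha u+(1-\alpha)p\big)\,d\alpha .$$

We will repeatedly use the numbers

$$\beta(\mu,\nu)=\int_0^1\alpha^\mu(1-\alpha)^{\nu+1}d\alpha=\frac{\mu!\,(\nu+1)!}{(\mu+\nu+2)!}.$$

The following identity expresses the slack of a greedy vector in the inequalities defining $B(v)$.

**Proposition 1.** *Let $y$ be the greedy vector of an ordering $\prec$. For every $u\in\{0,1\}^n$,*

$$v(u)-y^Tu=\sum_{j\prec i}u_i(1-u_j)\big[J_{q_{ij}}(u,p^i)+J_{q_{ij}}(u,p^j)\big]. \tag{2}$$

**Proof.** Assume that $\prec$ is the natural order. Put $z^i=\alpha u+(1-\alpha)p^i$, so that $z^1=\alpha u$, and consider

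$$Y(\alpha)=v(\alpha u)+(1-\alpha)\sum_iu_i\,\partial_iv(z^i).$$

Then $Y(0)=y^Tu$ and $Y(1)=v(u)$. Differentiation gives

$$Y'=\sum_iu_i\big[\partial_iv(z^1)-\partial_iv(z^i)\big]-(1-\alpha)\sum_i\sum_{j\ne i}u_i(u_j-p^i_j)\,q_{ij}(z^i).$$

The points $z^j$ and $z^{j+1}$ differ only in coordinate $j$, by $1-\alpha$. By multilinearity, the bracket equals $(1-\alpha)\sum_{j<i}q_{ij}(z^j)$. Hence

$$\frac{Y'}{1-\alpha}=\sum_{j<i}u_i\big[q_{ij}(z^j)+(1-u_j)q_{ij}(z^i)\big]-\sum_{i<j}u_iu_j\,q_{ij}(z^i).$$

Exchanging the names of $i$ and $j$ in the last sum turns the right-hand side into $\sum_{j<i}u_i(1-u_j)[q_{ij}(z^j)+q_{ij}(z^i)]$. Integration yields (2). □

**Definition 1.** Let $\Phi$ be a finite family of polynomials, each nonnegative on $\{0,1\}^n$. We say that $\Phi$ *generates* $q$ if, for every $p\in\{0,1\}^n$, the function $J_q(\cdot,p)$ coincides on $\{0,1\}^n$ with a nonnegative combination of members of $\Phi$.

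For a polynomial $f$ without constant term, let $L(f)$ be the linear form obtained by reducing $f$ with $u_a^2=u_a$ and replacing each $u_A$ by a variable $z_A$. This is the linearization of Sherali and Adams [11]. The next statement is a polynomial version of Yannakakis' passage from nonnegative factorizations to LP models [13].

**Proposition 2.** *Suppose that $\Phi_{ij}$ generates $q_{ij}$ for all $i\ne j$. Let $\Psi$ be the family of all products $u_i(1-u_j)\varphi$ with $i\neq j$ and $\varphi\in\Phi_{ij}$. Then, for every $x\in\mathbb R^n_+$, $C_v(x)$ is the optimal value of*

$$(\mathrm{LP}_\Psi)\qquad \text{Minimize } L(v)\quad\text{s.t.}\quad z_{\{i\}}=x_i\ \ (i\in E),\qquad L(\psi)\ge0\ \ (\psi\in\Psi).$$

*Moreover, $B(v)$ is the set of those $y$ for which there exist $\lambda_\psi\ge0$ with*

$$v(u)-y^Tu=\sum_{\psi\in\Psi}\lambda_\psi\psi(u)\quad\text{on }\{0,1\}^n. \tag{3}$$

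**Proof.** By Proposition 1, every greedy vector satisfies (3) for some $\lambda\ge0$. Choose the greedy vector of an ordering which sorts $x$, and apply $L$ to (3). Every feasible $z$ then satisfies $L(v)\ge y^Tx=C_v(x)$.

Conversely, take $z_A=\min_{i\in A}x_i$. By (1), $L(\psi)=C_\psi(x)\ge0$ and $L(v)=C_v(x)$. This proves the first claim.

Since $q_{ij}(p)=2J_{q_{ij}}(p,p)\ge0$, the function $v$ is submodular. By Property 2.1, (3) is therefore solvable for all $y\in B(v)$. Finally, each $\psi$ is nonnegative on $\{0,1\}^n$ and vanishes at $(1,\dots,1)$, so (3) implies $y\in B(v)$. □

To minimize $C_v$ over a set $X\subseteq\mathbb R^n_+$, one adds the constraint $x\in X$ to $(\mathrm{LP}_\Psi)$. Integrality requirements are allowed. Comparing multilinear coefficients turns (3) into linear equations, so $B(v)$ has an extended formulation with $|\Psi|$ inequalities.

**Remark 1.** As $z$ varies, the vector $(x,L(v),(L(\psi))_\psi)$ ranges over a linear subspace of $\mathbb R^{n+1+|\Psi|}$. Gaussian elimination thus gives an equivalent model with at most $n+1+|\Psi|$ variables and as many equations. This justifies counting inequalities only. We make no claim about the sparsity of the resulting matrix.

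## 4. Compact LP formulations

### 4.1. First formulation: a smaller model for a class containing $\mathcal C_K$

**Definition 2.** For $K\ge2$, a set function belongs to $\mathcal H_K$ if each $q_{ij}$ is a nonnegative combination of conjunctions with at most $K-2$ literals.

Any nonnegative function of at most $K-2$ binary variables is such a combination. Therefore $\mathcal H_K$ contains all sums of submodular functions of at most $K$ variables, and in particular $\mathcal C_K$. For rational data, membership is tested, and the combinations are found, by solving linear systems of polynomial size.

**Proposition 3.** *Every $v\in\mathcal H_K$ admits a model $(\mathrm{LP}_\Psi)$ with $|\Psi|=O(n^{\lfloor K/2\rfloor+1})$. For rational data it can be constructed in polynomial time.*

**Proof.** Write $q=q_{ij}=\sum_\gamma c_\gamma\gamma$ with $c_\gamma\ge0$ and $|\gamma|\le K-2$. Literals are affine, so

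$$\gamma\big(\alpha u+(1-\alpha)p\big)=\sum_{\delta\subseteq\gamma}\alpha^{|\delta|}(1-\alpha)^{|\gamma\setminus\delta|}\,\delta(u)\,(\gamma\setminus\delta)(p). \tag{4}$$

Let $d=\lfloor K/2\rfloor-1$. Since $K-2\le2d+1$, the inequality $|\delta|>d$ implies $|\gamma\setminus\delta|\le d$. We group the terms with $|\delta|\le d$ according to $\delta$, and the others according to $\varepsilon=\gamma\setminus\delta$. This gives

$$J_q(u,p)=\sum_{|\delta|\le d}\lambda_\delta(p)\,\delta(u)+\sum_{|\varepsilon|\le d}\varepsilon(p)\,\varphi_\varepsilon(u),$$

where $\lambda_\delta(p)\ge0$ and

$$\varphi_\varepsilon=\sum_{\gamma\supseteq\varepsilon,\ |\gamma\setminus\varepsilon|>d}c_\gamma\,\beta(|\gamma\setminus\varepsilon|,|\varepsilon|)\,(\gamma\setminus\varepsilon).$$

The $O(n^d)$ polynomials $\delta$ and $\varphi_\varepsilon$ are nonnegative on the cube and generate $q$. Proposition 2 applies with $|\Psi|=O(n^{d+2})$. □

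**Example 1.** If $v$ is cubic and submodular, each $q=q_{ij}$ is affine and $J_q(u,p)=q(u)/6+q(p)/3$. Thus $\{1,q_{ij}\}$ generates $q_{ij}$, and the $2n(n-1)$ inequalities

$$L\big(u_i(1-u_j)\big)\ge0,\qquad L\big(u_i(1-u_j)q_{ij}\big)\ge0\qquad(i\ne j)$$

suffice. The model (CF2) of [7] uses three inequalities for every cubic term.

The exponent in Proposition 3 is close to optimal. This follows from a dimension count of the kind used for generic polytopes in [5,9]. Here an *LP model* of $C_v$ is any system of linear equations and inequalities which projects onto $\{(x,t):x\ge0,\ t\ge C_v(x)\}$.

**Proposition 4.** *Let $K\ge3$. For almost every choice of positive numbers $w_A$, every LP model for the function $v=-\sum_{|A|=K}w_Au_A\in\mathcal C_K$ has at least $\binom nK^{1/2}-n-2$ inequalities.*

**Proof.** Consider a model with $N$ inequalities and put $M=n+1+N$. Introduce slack variables $s\ge0$ and eliminate the auxiliary variables. What remains is an affine subspace of the $M$-dimensional space of $(x,t,s)$, described by $M(M+1)$ real coefficients.

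These coefficients determine $C_v$, and hence $w$. By the Tarski–Seidenberg theorem, this dependence is semialgebraic. The vectors $w$ which admit a model with $N$ inequalities therefore form a semialgebraic set of dimension at most $M(M+1)$. This set has measure zero unless $M(M+1)\ge\binom nK$. □

### 4.2. Second formulation: the case of $k$-additive and $l$-monotone capacities

Throughout this section $-v$ is $k$-additive and $l$-monotone. We put $h=l-2$ and $r=k-l$, and assume that $h\ge1$ and $0\le r\le h+1$. Each $q=q_{ij}$ has degree at most $h+r$, and its partial derivatives of orders $0,\dots,h$ are nonnegative on $[0,1]^n$.

The idea is to compute $J_q(u,p)$ from these derivatives on the two segments $[0,u]$ and $[0,p]$. Write

$$q(au+bp)=\sum_{\mu,\nu} c_{\mu\nu}a^\mu b^\nu,\qquad\text{so that}\qquad J_q(u,p)=\sum_{\mu,\nu} c_{\mu\nu}\,\beta(\mu,\nu).$$

Each term of the last sum will be shared between the two segments.

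**Definition 3.** A *splitting* is a family of numbers $\theta(\mu,\nu)\in[0,1]$, for $\mu+\nu\le h+r$, such that $\theta=1$ when $\mu>h$ and $\theta=0$ when $\nu>h$. These two cases are disjoint because $r\le h+1$. For $0\le d\le h$, define linear forms on univariate polynomials of degree at most $h+r-d$ by

$$A_d(t^\mu)=\theta(\mu,d)\,\beta(\mu,d),\qquad B_d(t^\nu)=(1-\theta(d,\nu))\,\beta(d,\nu).$$

Let $\mathcal P_d$ be the set of polynomials $f$ of degree at most $h+r-d$ such that $f,f',\dots,f^{(h-d)}$ are nonnegative on $[0,1]$. The splitting is *admissible* if $A_d$ and $B_d$ are nonnegative on $\mathcal P_d$ for every $d$.

**Proposition 5.** *If $\theta$ is admissible, then $q$ is generated by the $O(n^h)$ polynomials*

$$u_I\quad\text{and}\quad\varphi_I(u)=A_{|I|}\big(t\mapsto\partial_Iq(tu)\big),\qquad|I|\le h.$$

**Proof.** By Taylor's formula for multilinear polynomials,

$$\sum_\mu c_{\mu d}\,t^\mu=\sum_{|I|=d}p_I\,\partial_Iq(tu),\qquad\sum_\nu c_{d\nu}\,t^\nu=\sum_{|I|=d}u_I\,\partial_Iq(tp).$$

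Apply $A_d$ to the first identity and $B_d$ to the second, and sum over $d\le h$. Each $c_{\mu\nu}$ receives the total weight $\beta(\mu,\nu)$, so

$$J_q(u,p)=\sum_{|I|\le h}\Big[p_I\,\varphi_I(u)+B_{|I|}\big(t\mapsto\partial_Iq(tp)\big)\,u_I\Big].$$

For $u,p\in\{0,1\}^n$, both $t\mapsto\partial_Iq(tu)$ and $t\mapsto\partial_Iq(tp)$ belong to $\mathcal P_{|I|}$. Hence $\varphi_I(u)\ge0$, and the coefficient of $u_I$ is nonnegative. □

It remains to find admissible splittings. Let $f\in\mathcal P_d$, put $e=h-d$, and write $g=f^{(e)}=\sum_{s=0}^rg_st^s$. The polynomial $g$ is nonnegative on $[0,1]$, and the coefficients of $f$ of degree less than $e$ are nonnegative. Discarding those coefficients gives

$$\begin{aligned}
A_d(f)&\ge(d+1)!\sum_{s=0}^r g_s\,\frac{s!}{(l+s)!}\,\theta(e+s,d),\\
B_d(f)&\ge d!\sum_{s=0}^r g_s\,\frac{s!}{(l+s)!}\,(e+s+1)\big(1-\theta(d,e+s)\big).
\end{aligned} \tag{5}$$

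We begin with a gap of two. Square brackets denote the indicator of a condition.

**Proposition 6.** *For $r=2$ and $l\ge3$, the splitting given for $\mu,\nu\le h$ by*

$$\theta(\mu,\nu)=\tfrac25+\tfrac14\big([\mu=h]-[\nu=h]\big)$$

*is admissible.*

**Proof.** Both sums in (5) have the form $w_0g_0+w_1g_1+w_2g_2$ with all $w_s>0$. Such a sum equals

$$\Big(w_0-\frac{w_1^2}{w_2}\Big)g(0)+\frac{w_1^2}{w_2}\,g\Big(\frac{w_2}{w_1}\Big).$$

It is therefore nonnegative when $w_0w_2\ge w_1^2$ and $w_2\le w_1$.

Put $\theta_s=\theta(e+s,d)$ and $\eta_s=1-\theta(d,e+s)$. For the two sums, the ratio $w_0w_2/w_1^2$ equals respectively

$$\frac{\theta_0\theta_2}{\theta_1^2}\cdot\frac{2(l+1)}{l+2}\qquad\text{and}\qquad\frac{\eta_0\eta_2}{\eta_1^2}\cdot\frac{2(l+1)}{l+2}\cdot\frac{(e+1)(e+3)}{(e+2)^2}.$$

The ratio $w_2/w_1$ is at most $2\theta_2/((l+2)\theta_1)$ and $3\eta_2/((l+2)\eta_1)$, respectively. As $l\ge3$, it suffices to have

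$$\frac{\theta_0\theta_2}{\theta_1^2}\ge\frac58,\qquad
\frac{\eta_0\eta_2}{\eta_1^2}\ge\begin{cases}5/6&\text{if }d=h,\\45/64&\text{if }d<h,\end{cases}\qquad
\frac{\theta_2}{\theta_1}\le\frac{h+4}2,\qquad\frac{\eta_2}{\eta_1}\le\frac{h+4}3.$$

For $d\ge3$ both triples are constant, and the conditions hold. They also hold in each of the remaining cases, which are listed below.

| Case | $20(\theta_0,\theta_1,\theta_2)$ | $20(\eta_0,\eta_1,\eta_2)$ |
|---|---|---|
| $d=0$ | $(13,20,20)$ | $(17,20,20)$ |
| $d=1=h$ | $(3,8,20)$ | $(7,12,20)$ |
| $d=1<h$ | $(8,13,20)$ | $(12,17,20)$ |
| $d=2=h$ | $(3,3,8)$ | $(7,7,12)$ |
| $d=2<h$ | $(8,8,13)$ | $(12,12,17)$ |

This completes the proof. □

Larger gaps require a bound on the coefficients of $g$. Put

$$G_s=g_s\,\frac{s!\,(l-1)!}{(l+s)!},\qquad\Lambda=\sum_{s=0}^rG_s=\int_0^1g(t)(1-t)^{l-1}dt\ \ge0.$$

The next proof adapts the classical zero-location argument for Bernstein-type inequalities (see de Bruijn [2]) to finite differences.

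**Proposition 7.** *If $g$ has degree at most $r$ and is nonnegative on $[0,1]$, then*

$$|G_s|\le\binom{r+1}{s+1}\Big(2+\frac rl\Big)^{s+1}\Lambda\qquad(0\le s\le r).$$

**Proof.** For complex $z$ with $\operatorname{Re}z>0$,

$$\int_0^1g(t)(1-t)^{z-1}dt=\frac{P(z)}{\prod_{a=0}^r(z+a)},\qquad\text{where}\quad P(z)=\sum_{s=0}^rg_s\,s!\prod_{a=s+1}^r(z+a).$$

Let $D(z)=\prod_{a=0}^r(z-2l-a)$. On the line $\operatorname{Re}z=l$, the integral has modulus at most $\Lambda$, and $|z+a|=|z-2l-a|$. Thus $|P|\le\Lambda|D|$ on this line. The function $P/D$ has no pole in $\operatorname{Re}z\le l$ and vanishes at infinity, so the maximum principle extends the inequality to this half-plane. Consequently, for complex $\zeta$ with $|\zeta|>\Lambda$, the polynomial $P-\zeta D$ has degree $r+1$ and no zero in $\operatorname{Re}z\le l$.

Let $\nabla F(z)=F(z)-F(z-1)$. If a nonconstant polynomial $F$ has no zero in $\operatorname{Re}z\le l$, its factorization shows that $|F(z-1)|>|F(z)|$ there. So $\nabla F$ has no zero there either. Iterating, $\nabla^{r-s}(P-\zeta D)(-s)\ne0$ for all $|\zeta|>\Lambda$.

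The expression of $P$ is its Newton expansion at the nodes $-r,\dots,0$, and $D$ is a product of consecutive linear factors. Hence

$$\nabla^{r-s}P(-s)=(r-s)!\,s!\,g_s,\qquad|\nabla^{r-s}D(-s)|=\frac{(r+1)!}{(s+1)!}\prod_{a=0}^s(2l+r+a).$$

The ratio of these two quantities has modulus at most $\Lambda$, that is,

$$s!\,|g_s|\le\Lambda\binom{r+1}{s+1}\prod_{a=0}^s(2l+r+a).$$

Dividing by $\prod_{a=0}^s(l+a)$ gives the claim. □

**Proposition 8.** *For $r\ge3$ and $l\ge5r$, the splitting given for $\mu,\nu\le h$ by*

$$\theta(\mu,\nu)=\frac1{\beta(\mu,\nu)}\int_{1/2}^1\alpha^\mu(1-\alpha)^{\nu+1}d\alpha$$

*is admissible.*

**Proof.** Let $f\in\mathcal P_d$. If $d\ge r$, then $f$ has degree at most $h$, and

$$A_d(f)=\int_{1/2}^1(1-\alpha)^{d+1}f(\alpha)\,d\alpha\ge0,\qquad B_d(f)=\int_0^{1/2}\alpha^d(1-\alpha)f(1-\alpha)\,d\alpha\ge0.$$

Assume from now on that $d\le r-1$. Put $T(M,t)=2^{-M}\sum_{a\le t}\binom Ma$. The usual formula for the incomplete beta integral gives, for $\mu,\nu\le h$,

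$$\theta(\mu,\nu)=T(\mu+\nu+2,\mu),\qquad1-\theta(\mu,\nu)=T(\mu+\nu+2,\nu+1).$$

In (5) we always have $\mu+\nu+2=l+s$. It follows that

$$1-\theta(e+s,d)\le T(l+s,r),\qquad(e+s+1)\,\theta(d,e+s)\le2e\,T(l+s,r-1). \tag{6}$$

Indeed, both left-hand sides vanish when $e+s>h$. Otherwise $e+s+1\le l-1\le2e$, because $e\ge l-r-1$.

To estimate $T$, let $\pi_M(a)=\binom Ma5^{M-a}6^{-M}$ be the binomial distribution with parameter $1/6$. Each $\pi_{M+1}(a)$ is a convex combination of values of $\pi_M$. For $M\ge15$ we therefore have $\pi_M(a)\le\max_b\pi_{15}(b)=\pi_{15}(2)<0.28$. Thus

$$T(M,t)=\Big(\frac35\Big)^M\sum_{a\le t}5^a\pi_M(a)\le0.35\cdot5^t\Big(\frac35\Big)^M\qquad(M\ge15). \tag{7}$$

This applies to $M=l+s$, since $l\ge5r\ge15$. Put $\Delta=0.35\cdot5^r\sum_s|G_s|(3/5)^{l+s}$. Proposition 7, with $2+r/l\le11/5$, and the binomial theorem give

$$\Delta\le0.35\cdot5^r\Big(\frac35\Big)^{5r-1}\Big(\frac{58}{25}\Big)^{r+1}\Lambda\le1.36\,(0.9021)^r\Lambda\le\Lambda,$$

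the last inequality holding for $r\ge3$.

By (6) and (7),

$$\sum_sG_s\,\theta(e+s,d)\ge\Lambda-\Delta\ge0,$$

so $A_d(f)\ge0$ by (5). Next, an integration by parts shows that

$$\sum_s(s+1)G_s=(l-1)\int_0^1t\,g(t)(1-t)^{l-2}dt\ge0.$$

Using (6) and (7) again,

$$\sum_sG_s(e+s+1)\big(1-\theta(d,e+s)\big)\ge e\Lambda-\tfrac25e\Delta\ge0,$$

so $B_d(f)\ge0$. □

We can now state the main result of this section.

**Corollary 1.** *Fix $l\ge3$ and $k\le\max\{l+2,6l/5\}$. If $-v$ is $k$-additive and $l$-monotone, then $C_v$ has an exact LP model with $O(n^l)$ inequalities. The core of $-v$ has an extended formulation with $O(n^l)$ inequalities. For rational Möbius masses, both can be constructed in polynomial time.*

**Proof.** If $k\le l+2$, regard $v$ as $(l+2)$-additive and use Proposition 6. Otherwise $r=k-l\ge3$ and $l\ge5r$, so Proposition 8 applies. Propositions 5 and 2 give $|\Psi|=O(n^{h+2})=O(n^l)$. The numbers $\theta$ and $\beta$ are rational and do not depend on $v$, so the polynomials $\varphi_I$ are computed directly from the Möbius masses. □

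**Remark 2.** For $l\le k-2$, testing $l$-monotonicity is intractable unless P = NP [6]. Corollary 1 takes this property as a hypothesis and needs no certificate for it. There is no conflict with the exponential lower bound of [6], which concerns the cone of all games rather than the core of one game.

### 4.3. Third formulation: second derivatives involving squares of affine functions

**Definition 4.** For $K\ge4$, a set function belongs to $\mathcal S_K$ if each $q_{ij}$ coincides on $\{0,1\}^n$ with a nonnegative combination of

(i) conjunctions with at most $K-2$ literals;

(ii) products $\gamma\,\xi^2$, where $\gamma$ is a conjunction with at most $K-4$ literals and $\xi$ is affine.

Clearly $\mathcal H_K\subseteq\mathcal S_K$. The class $\mathcal S_4$ contains the *1-sos-submodular* functions of [3], for which each $q_{ij}$ is a sum of squares of affine functions on $\{0,1\}^n$. Membership in $\mathcal S_K$ is a semidefinite feasibility problem of polynomial size. Nevertheless, the model below is linear and exact.

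**Proposition 9.** *Every $v\in\mathcal S_K$ admits a model $(\mathrm{LP}_\Psi)$ with $|\Psi|=O(n^K\log n)$. Given rational combinations as in Definition 4, a model $(\mathrm{LP}_\Psi)$ can be constructed in time polynomial in $n$ and their encoding length.*

**Proof.** In a term $\gamma\xi^2$, substitute in $\xi$ the values which $\gamma$ imposes on its variables. We may thus assume that $\gamma$ and $\xi(u)=\xi_0+\sum_a\xi_au_a$ have no variable in common. By factoring a Gram matrix, we may also assume that there are at most $n+1$ squares for each $i,j,\gamma$.

The multilinear polynomial which agrees with $\gamma\xi^2$ on $\{0,1\}^n$ is

$$\gamma\,\xi^2+\sum_{a\ge1}\xi_a^2\,\gamma\,u_a(1-u_a).$$

Hence, as a polynomial, $q_{ij}$ is a nonnegative combination of terms $\gamma\xi^2$ and of products of at most $K-2$ literals. Expanding as in (4), the latter are generated by the conjunctions with at most $K-2$ literals.

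Consider a term $\gamma\xi^2$, and put $U=\xi(u)$ and $V=\xi(p)$. By (4), $J_{\gamma\xi^2}(u,p)$ is a nonnegative combination of expressions

$$\delta(u)\int_0^1\alpha^\mu(1-\alpha)^{\nu+1}\big(\alpha U+(1-\alpha)V\big)^2d\alpha=\beta(\mu+2,\nu)\,\delta(u)\big[(U+Z)^2+\kappa Z^2\big].$$

Here $\delta\subseteq\gamma$, $\mu=|\delta|$, $\nu=|\gamma\setminus\delta|$, and

$$Z=\frac{\nu+2}{\mu+2}\,V,\qquad\kappa=\frac{(\mu+2)(\nu+3)}{(\mu+1)(\nu+2)}-1\ge\frac1K.$$

Let $\Gamma=\{0\}\cup\{\pm(1+1/K)^t:t\in\mathbb Z\}$. We can write $Z=\lambda c+(1-\lambda)c'$ with $\lambda\in[0,1]$, $c,c'\in\Gamma$ and $|c-c'|\le|Z|/K$. Then

$$(U+Z)^2+\kappa Z^2=\lambda(U+c)^2+(1-\lambda)(U+c')^2+\big[\kappa Z^2-\lambda(1-\lambda)(c-c')^2\big].$$

The last bracket is nonnegative and does not depend on $u$. So $\gamma\xi^2$ is generated by the polynomials $\delta$ and $\delta\cdot(\xi+c)^2$, where $c$ ranges over the points of $\Gamma$ which arise for some $p$.

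For rational data, the logarithms of the nonzero values $|\xi(p)|$ are polynomially bounded in absolute value. Taking all points of $\Gamma$ in the corresponding range proves the second claim.

For the first claim, it suffices to show that the nonzero values $|\xi(p)|$ meet $O(n\log n)$ intervals $[2^t,2^{t+1})$. This is a lemma of Goemans (see [10]), whose proof is short. If they meet $2M$ intervals, we can select $M$ nonzero values $\xi(p)$, each at most half the preceding one in absolute value. Their $2^M$ subset sums are distinct. Each of these sums is a combination of $\xi_0,\dots,\xi_n$ with multipliers in $\{0,\dots,M\}$. Thus $2^M\le(M+1)^{n+1}$, and $M=O(n\log n)$.

Each interval requires $O(1)$ points of $\Gamma$. Therefore

$$|\Phi_{ij}|=O\big(n^{K-2}+n^{K-4}\cdot n\cdot n\log n\big),$$

and Proposition 2 completes the proof. □

We end with functions which are covered by Sections 4.2 and 4.3, but are not sums of submodular terms in a bounded number of variables.

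**Example 2.** Fix $k\ge4$. Let $n$ be a power of 4, and identify $E$ with $\mathbb F_2^{\log_2n}$. Put $\epsilon_A=\prod_{\{a,b\}\subseteq A}(-1)^{a\cdot b}$ and

$$-v(u)=n^{3/2}\sum_{|A|=k-2}u_A+\sum_{|A|=k}\epsilon_Au_A.$$

For $|I|=k-2$ we have $-\partial_Iv=n^{3/2}+\frac12u^TH_Iu$. The matrix $H_I$ is indexed by $E\setminus I$, has zero diagonal, and has off-diagonal entries $\epsilon_{I\cup\{a,b\}}$. Up to signs of rows and columns, it is a principal submatrix of the Hadamard matrix $((-1)^{a\cdot b})$ with the diagonal removed. Its operator norm is therefore at most $\sqrt n+1\le2\sqrt n$, and

$$\big|\tfrac12u^TH_Iu\big|\le n^{3/2}\quad\text{on }[0,1]^n. \tag{8}$$

So the derivatives of $-v$ of order $k-2$ are nonnegative. Those of lower order vanish at the origin, and are nonnegative by downward induction. Thus $-v$ is monotone and $(k-2)$-monotone, and Corollary 1 applies for $k\ge5$. For $k=4$ and binary $u$,

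$$q_{ij}=\tfrac12u^T\big(H_{\{i,j\}}+2\sqrt n\,\mathrm{Id}\big)u+\sqrt n\Big(n-\sum_{a\ne i,j}u_a\Big),$$

which shows that $v\in\mathcal S_4$.

We claim that, for any fixed $K$, $v\notin\mathcal H_K$ when $n$ is large. The part of degree $k-2$ of $q_{ij}$ is

$$\binom{k-2}2^{-1}\sum_{\substack{A\subseteq E\setminus\{i,j\}\\|A|=k-4}}u_A\cdot\tfrac12u^TH_{A\cup\{i,j\}}u.$$

By (8), $q_{ij}\le2n^{3/2}\binom{n-2}{k-4}$ on the cube.

Expand a multilinear polynomial $f$ in the variables $2u_a-1$, and let $\|f\|$ be the sum of the absolute values of its coefficients of degree $k-2$. Then $\|q_{ij}\|=2^{2-k}\binom{n-2}{k-2}$. For a conjunction $\gamma$, $\|\gamma\|$ is $\binom{|\gamma|}{k-2}$ times the mean of $\gamma$ on $\{0,1\}^n$. Membership in $\mathcal H_K$ would therefore imply

$$2^{2-k}\binom{n-2}{k-2}\le2n^{3/2}\binom{K-2}{k-2}\binom{n-2}{k-4}.$$

The left-hand side has order $n^{k-2}$ and the right-hand side is $O(n^{k-5/2})$, so this fails for large $n$. In particular, no fixed class $\mathcal C_K$ contains this family.

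## 5. Conclusions

Identity (2) reduces the search for a compact model of $C_v$ to a question about each second derivative of $v$ along a line segment. On the class treated in [7], it lowers the number of inequalities from $O(n^K)$ to $O(n^{\lfloor K/2\rfloor+1})$. It also yields exact compact models for $k$-additive $l$-monotone capacities with $l\ge3$ and $k\le\max\{l+2,6l/5\}$, and for the classes $\mathcal S_K$. The models have not been tested numerically.

The question of [6] is not settled in full. It remains open for $l=2$ and $k\ge4$, and for $l\ge3$ and $k>\max\{l+2,6l/5\}$. The constant $6/5$ is not claimed to be optimal, although the splittings of Definition 3 cannot go beyond $k=2l-1$. Among the pairs with $k=l+2$, only that of general quartic submodular functions is left.
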